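# The Communication Cost of Non-Decomposability in Distributed AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $K$ machines must exchange with a parameter server to minimize a pairwise surrogate of AUC to accuracy $\epsilon$. For the square loss, a min-max reformulation removes the coupling between examples on different machines. We determine what this coupling costs for every smooth loss with negative slope at zero. We assume a smooth model with $d$ parameters and scores in $[0,1]$, and the Polyak–Łojasiewicz (PL) condition on the initial sublevel set. For a fixed small PL constant and $\epsilon$ below a constant multiple of $1/K$, our upper and lower bounds match up to logarithmic factors. Both are expressed through a fat-shattering dimension attached to the loss. The logistic loss costs $\widetilde\Theta(Kd)$ bits, and the squared hinge loss with margin in $(0,1)$ costs $\widetilde\Theta(Kd+K^{4/5}\epsilon^{-1/5})$. No loss in the class costs more than $\widetilde O(Kd+K^{3/4}\epsilon^{-1/4})$, and one convex loss attains this rate. The lower bounds apply to all randomized interactive protocols with unlimited local computation. The same method shows that evaluating the AUC of scores with $\Theta(\log(1/\delta))$ bits to error $\delta\le K^{-1/2}$ costs $\widetilde\Theta((K/\delta)^{2/3})$ bits.

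## 1 Introduction

AUC is a standard criterion for classification with imbalanced data, and deep models are often trained on a pairwise surrogate of it (Yang & Ying, 2022). Such a surrogate compares every positive example with every negative one. In distributed training, most of these pairs are split between two machines.

Guo et al. (2020) identified this non-decomposability as the obstacle to communication-efficient AUC maximization. They avoided it for the square loss, where three auxiliary scalars turn the objective into a min-max problem that is a sum over machines. Their algorithm CoDA uses $\widetilde O(K/\mu+\mu^{-3/2}\epsilon^{-1/2})$ rounds under a $\mu$-PL condition. CODASCA (Yuan et al., 2021) reduces this to $\widetilde O(1/\mu)$. Both send $O(d)$ numbers per machine in each round.

However, the reformulation is special to the square loss. For general pairwise losses under the PL condition, a recent bound is $\widetilde O(\epsilon^{-1/2})$ rounds (Vangapally et al., 2026). We know of no lower bound showing that pairs force extra communication during optimization. It has therefore been unclear how far the guarantees for the square loss can be extended.

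In this paper, we answer this question for each smooth loss. **The extra cost is determined by the fat-shattering dimension of the mixtures of translates of the loss's derivative**, weighted to account for the bounded range of the scores. We count bits on every link between a machine and the server, and we impose the PL condition on the initial sublevel set. Table 1 lists the resulting rates.

**Table 1.** Communication for a fixed small $\mu$ and $\epsilon\le c/K$. The last column counts bits under Assumption 1. The $\epsilon^{-1/2}$ round bound was proved in the harder setting of cyclic participation.

| Loss | Earlier upper bounds | This paper |
|---|---|---|
| Square | $\widetilde O(Kd)$ numbers (CODASCA) | $\widetilde\Theta(Kd)$ |
| Logistic, exponential, sigmoid | $\widetilde O(\epsilon^{-1/2})$ rounds | $\widetilde\Theta(Kd)$ |
| Squared hinge, margin in $(0,1)$ | $\widetilde O(\epsilon^{-1/2})$ rounds | $\widetilde\Theta(Kd+K^{4/5}\epsilon^{-1/5})$ |
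| Hardest smooth loss | $\widetilde O(\epsilon^{-1/2})$ rounds | $\widetilde\Theta(Kd+K^{3/4}\epsilon^{-1/4})$ |

We make three contributions.

- We prove a lower bound for each smooth loss with negative slope at zero, valid for arbitrary protocols. For the squared hinge loss it is polynomial in $1/\epsilon$, even with one parameter. Hence no reformulation can give that loss the logarithmic communication of CODASCA.
- We give an algorithm that matches this bound up to logarithmic factors in the regime of Table 1. The bounds also match in $\mu$ when the loss-dependent term is large enough. The algorithm uses $\widetilde O(1/\mu)$ rounds and keeps a linear speedup in samples.
- We characterize the cost of estimating a two-sample expectation for every bounded kernel on a finite domain and every $K$. The gap is polylogarithmic in $K$, the domain size and the inverse accuracy. Gopalan et al. (2025) obtained tight bounds for two parties and particular families of kernels.

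## 2 Related Work

**Distributed AUC Maximization.** Ying et al. (2016) introduced the min-max form of the square loss, and Liu et al. (2020) applied it to deep models under the PL condition. CoDA and CODASCA are distributed algorithms for this form. Guo et al. (2023) treat general pairwise losses by sharing prediction scores, and Vangapally et al. (2026) extend that approach to cyclic participation. For evaluation, Cormode & Markov (2022) show that score histograms with $O(1/\delta)$ buckets give AUC error $\delta$.

**Distributed Estimation.** The closest work is Gopalan et al. (2025), where two parties each hold a distribution and estimate the expectation of a kernel. They obtain the rates $\delta^{-2/3}$ for comparison, $\delta^{-2/5}$ for absolute difference, and $\delta^{-1/2}$ for Lipschitz kernels. They use debiasing protocols, spectral reductions from Gap-Hamming, and variance bounds on rectangles. At $K=2$, our exponents for AUC, the squared hinge and the hardest loss correspond to these three rates. We add a characterization valid for every kernel, the dependence on $K$, and the passage from estimation to optimization. Our estimator uses the classical idea of approximating an integrand and sampling the residual (Bakhvalov, 1959). The connection between shattering and one-way communication goes back to Kremer et al. (1999).

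**Communication Lower Bounds.** Bounds of order $Kd$ for decomposable objectives are due to Tsitsiklis & Luo (1987) for two machines and Korhonen & Alistarh (2021) for many. We reprove such a bound within our problem class. Our Lemma 3 is a multiparty, continuous relative of the Gap-Hamming theorem (Chakrabarti & Regev, 2012). It follows the principle that inner products fluctuate on large rectangles (Vidick, 2012; Sherstov, 2012). Woodruff & Zhang (2012) prove other multiparty versions, and Hadar et al. (2019) give an information-theoretic treatment of two parties.

## 3 Preliminaries and Notations

Machine $k$ holds a distribution $\mathbb P_k$ of labeled examples, with positive ratio $p_k$ and class-conditional laws $\mathbb P_k^\pm$. The ratios are public, and their average $p$ lies in $(0,1)$. The pooled class-conditional laws are
$$\mathbb P^\pm=\sum_k p_k^\pm\,\mathbb P_k^\pm,\qquad p_k^+=\frac{p_k}{Kp},\qquad p_k^-=\frac{1-p_k}{K(1-p)}.$$
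Given a public model $h$ and a loss $\ell$, the problem is
$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_{x\sim\mathbb P^+,\,x'\sim\mathbb P^-}\,f(w;x,x'),\qquad f(w;x,x')=\ell\big(h(w;x)-h(w;x')\big).$$
We write $F^*=\inf F$.

**Assumption 1.**

(i) $\ell:[-1,1]\to\mathbb R$ has a Lipschitz derivative, and $\ell'(0)<0$.

(ii) For every $x$, $h(\cdot;x)$ takes values in $[0,1]$ and has a $1$-Lipschitz gradient.

(iii) $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ whenever $F(w)\le F(0)$.

**Remark.** The constant $1$ in (ii) only fixes the scale of $w$. The restriction to a sublevel set in (iii) is needed, because a bounded function that is PL everywhere is constant. To see this, let $w_\eta$ maximize $F(w)-\eta\|w\|^2$. Then $\eta\|w_\eta\|^2$ is bounded. As $\eta\to0$, we get $\nabla F(w_\eta)=2\eta w_\eta\to0$ and $F(w_\eta)\to\sup F$, so a global PL inequality forces $\sup F=F^*$.

Guo et al. (2020) state the PL condition globally for a function $\phi(w,a,b)$ with $\min_{a,b}\phi=p(1-p)(F-1)$. At the minimizing $(a,b)$, that condition becomes a global PL condition for $F$, so the same degeneracy occurs. Its sublevel version implies (iii).

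**Protocols.** Each machine has a two-way link to the server and speaks only in reply to it. A reply may be any function of the machine's distribution, its random bits, and the history of its link. Shared randomness is free. Messages are self-delimiting, and every link ends with a stop message. Thus the transcripts of a link form a prefix-free set, and every protocol costs at least $K$ bits.

The cost of a protocol is the worst-case total number of bits on all links. The server produces the output $\hat w$. Let $\mathsf B_\ell(K,d,\mu,\epsilon)$ be the least budget with which, for every model and all ratios, some protocol guarantees $\mathbb E F(\hat w)-F^*\le\epsilon$ under Assumption 1.

**Notations.** For a bounded kernel $\kappa:U\times V\to\mathbb R$ and a distribution $Q$ on $V$, put $G_Q(u)=\mathbb E_{v\sim Q}\,\kappa(u,v)$. Points $u_1,\dots,u_t$ are *$\gamma$-shattered* with thresholds $r_1,\dots,r_t$ if for every $s\in\{\pm1\}^t$ some $Q$ satisfies
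$$s_i\,(G_Q(u_i)-r_i)\ge\gamma\quad\text{for all }i.$$
Let $\mathrm{fat}_\kappa(\gamma)$ be the largest such $t$, and define
$$N_\kappa(K,\delta)=\inf_{\gamma>0}\Big\{K\,\mathrm{fat}_\kappa(\gamma)+\frac{\gamma^2}{\delta^2}\Big\}.\tag{1}$$
For $A\ge1$ we have $N_\kappa(K,\delta)\le N_\kappa(K,\delta/A)\le A^2N_\kappa(K,\delta)$. The kernel of a loss is
$$\kappa_\ell(u,v)=2\sqrt{u(1-u)}\;\ell'(u-v),\qquad u,v\in[0,1],$$
and we write $\mathrm{fat}_\ell$ and $N_\ell$ for its quantities. Constants $c,C>0$ depend only on $\ell$ and may change between lines. The tilde hides powers of $\log(Kd/(\mu\epsilon))$, or of $\log(K/\delta)$ for estimation.

## 4 Main Result and Theoretical Analysis

We describe the algorithm first. Algorithm 1 is a stagewise form of SPIDER (Fang et al., 2018). It needs one accurate gradient per stage, which it obtains from Algorithm 2. The constant $L\ge1$ bounds $\sup\ell-\inf\ell$ and the Lipschitz constants of $f$ and $\nabla f$. By Lemma 1 below, $L$ depends only on $\ell$.

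> **Algorithm 1.** Set $w=0$. For $\Delta=L/2,L/4,\dots$, ending with the first $\Delta\le\epsilon/2$:
>
> 1. Set $g=\sqrt{\mu\Delta}/5$. Use Algorithm 2 to compute $D$ with $\|D-\nabla F(w)\|\le g/3$.
> 2. Repeat at most $T=\lfloor50L/\mu\rfloor+1$ times:
>    - If $\|D\|\le4g$, end the stage.
>    - Let $w'$ be $w-\frac gL\frac D{\|D\|}$, rounded to a grid with error at most $g^2/L^2$.
>    - Add to $D$ the average of $\nabla f(w';x,x')-\nabla f(w;x,x')$ over $n_0$ fresh pairs. Set $w=w'$.
>
> Return $w$.

Algorithm 2 solves a more general task. Machine $k$ holds a law $P_k$ of pairs $(u,\xi)\in U\times\mathbb R^d$ with $\|\xi\|\le1$, and a law $Q_k$ on $V$. The server knows weights $p_k^\pm$. It must estimate $\mathbb E[\xi\,\kappa(u,v)]$, where $(u,\xi)\sim\sum_kp_k^+P_k$ and $v\sim\sum_kp_k^-Q_k$ are independent.

> **Algorithm 2.** Fix a public $\gamma$-cover $\mathcal C$ of $\{G_Q\}$ in the supremum norm.
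>
> 1. Machine $k$ sends an element $\hat G_k\in\mathcal C$ within $\gamma$ of $G_{Q_k}$.
> 2. The server forms $\bar G=\sum_kp_k^-\hat G_k$. It sends all machines an element $\hat G\in\mathcal C$ within $2\gamma$ of $\bar G$.
> 3. For $i=1,\dots,n$ in parallel, the server draws $k_i\sim p^+$ and $l_i\sim p^-$. Machine $k_i$ draws $(u_i,\xi_i)\sim P_{k_i}$ and sends only $u_i$. The server obtains $G_{Q_{l_i}}(u_i)$ from machine $l_i$ and returns to machine $k_i$ the scalar
> $$y_i=(G_{Q_{l_i}}-\hat G_{l_i}+\bar G-\hat G)(u_i).$$
> 4. Machine $k$ sends $A_k=\mathbb E_{P_k}[\xi\hat G(u)]$ and $R_k=\frac1n\sum_{i:k_i=k}y_i\xi_i$.
>
> The server outputs $\sum_k(p_k^+A_k+R_k)$.

The two terms in (1) pay for the cover and for the sampled residuals. Each machine sends only two vectors, so neither term is multiplied by $d$.

**Theorem 1.** *Let $\ell$ satisfy Assumption 1(i), and let $K\ge2$, $d\ge1$ and $\mu,\epsilon\in(0,1]$. Put $N=N_\ell(K,\sqrt{\mu\epsilon})$.*

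*(a) Under Assumption 1, Algorithm 1 achieves $\mathbb EF(\hat w)-F^*\le\epsilon$ with*
$$\widetilde O\big(Kd+N+d/\mu^2\big)$$
*bits. It uses $\widetilde O(1/\mu)$ rounds and $\widetilde O(1/(\mu\epsilon)+1/\mu^2)$ class-conditional samples in total.*

*(b) There are $c,C>0$ such that, if $\mu\le c$ and $\epsilon\le c/K$, then*
$$\mathsf B_\ell(K,d,\mu,\epsilon)\ge c\big(Kd+N_\ell(K,\sqrt\epsilon)\big).$$
*If also $N\ge C\mu^{-4}$, then $\mathsf B_\ell(K,d,\mu,\epsilon)\ge c(Kd+N)$.*

**Theorem 2.** *Let $\kappa:U\times V\to[-1,1]$ with $U,V$ finite, and let $K\ge2$ and $\delta\in(0,1]$. Consider the task above with $d=1$ and $\xi\equiv1$. In the worst case over weights and distributions, the number of bits needed for mean squared error $\delta^2$ is*
$$\Omega\big(K+N_\kappa(K,\delta)\big)\quad\text{and}\quad O\big((K+N_\kappa(K,\delta))\,\mathrm{polylog}(K|U|/\delta)\big).$$
*The implied constants are absolute.*

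We make three remarks on Theorem 1.

- **Tightness.** In the range of (b), $\mathsf B_\ell=\widetilde\Theta(Kd+N_\ell(K,\sqrt\epsilon))$ for each fixed $\mu$. Once $N\ge C\mu^{-4}+d\mu^{-2}$, we have $\mathsf B_\ell=\widetilde\Theta(Kd+N)$ uniformly in all four parameters.
- **Linear speedup.** A sample is drawn on machine $k$ with probability $p_k^\pm\le1/(K\min\{p,1-p\})$. For fixed $p$, each machine therefore handles an $O(1/K)$ share in expectation. We do not claim that searching the cover is computationally efficient.
- **Hard instances.** They use heterogeneous data: each machine holds one class, and $p\in[1/3,1/2]$. The instance that forces $N$ bits depends on a single coordinate of $w$.

### 4.1 Analysis

The proofs rest on four lemmas, proved in the appendix. The first explains the weight in $\kappa_\ell$: a smooth bounded score moves slowly near the ends of its range.

**Lemma 1.** *Under Assumption 1(ii), $\nabla h=2\sqrt{h(1-h)}\,\xi$ for some $\xi=\xi(w;x)$ with $\|\xi\|\le1$. With $u=h(w;x)$ and $v=h(w;x')$,*
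$$\nabla F(w)=\mathbb E[\xi(w;x)\,\kappa_\ell(u,v)]-\mathbb E[\xi(w;x')\,\kappa_\ell(1-v,1-u)].$$

**Lemma 2.** *Let $|\kappa|\le1$, let $U$ be finite, and let $\delta,\eta\in(0,1)$. With suitable $\gamma$ and $n$, Algorithm 2 has error at most $\delta$ with probability at least $1-\eta$. It uses $O(1)$ rounds and $(Kd+N_\kappa(K,\delta))\,\mathrm{polylog}(Kd|U|/(\delta\eta))$ bits.*

For the lower bounds we give the server all the negative data. The next lemma shows that every link must still pay for its own inner product, although all the inner products share one vector.

**Lemma 3.** *Let $z_1,\dots,z_J,\sigma$ be independent and uniform on $[-1,1]^t$. Machine $j$ knows $z_j$, and the server knows $\sigma$. After any protocol with at most $Jt$ bits, all estimates $\hat S,\hat Z,\hat Y$ formed by the server satisfy the following.*

*(i) $\mathbb E\|\hat S-\sum_jz_j\|^2\ge Jt/(2\pi e)$.*

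*(ii) $\mathbb E(\hat Z-\sum_j\langle z_j,\sigma+a\rangle)^2\ge Jt/(2\pi e)^2$ for every fixed $a\in\mathbb R^t$.*

*(iii) For $Y=(Jt)^{-1/2}\sum_j\langle z_j,\sigma\rangle$, we have $\Pr(|\hat Y-Y|\ge c_0)\ge c_0$, where $c_0\in(0,1)$ is absolute.*

We embed $\sigma$ in a distribution by a standard consequence of convexity.

**Lemma 4.** *Suppose $u_1,\dots,u_t$ are $\gamma$-shattered with thresholds $r_i$. Then there are distributions $Q_\sigma$, measurable in $\sigma\in[-1,1]^t$, such that $G_{Q_\sigma}(u_i)=r_i+\gamma\sigma_i$ for all $i$.*

**Sketch of the proof of Theorem 1(b).** The vectors $z_j$ set the directions in which positive scores move with $w$. The vector $\sigma$ sets the law of the negative scores. We arrange that $F'(0)$ is a known multiple of $Y$. The curvature $F''(0)$ depends on $\sigma$ but not on the $z_j$, so the negative machines can tune it to a known multiple of $\mu$. An approximate minimizer then reveals $Y$, and Lemma 3 applies.

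## 5 Examples

We now evaluate the dimension for specific losses and for AUC itself.

**Proposition 1.** *Let $0<\gamma\le1$.*

*(a) If $\ell$ is analytic in a neighborhood of $[-1,1]$, then $\mathrm{fat}_\ell(\gamma)=O(\log(2/\gamma))$.*

*(b) If $\ell(y)=(m-y)_+^q$ with $0<m<1$ and an integer $q\ge2$, then $1+\mathrm{fat}_\ell(\gamma)=\Theta(\gamma^{-1/q})$. For the kernel $\mathbb I[u\ge v]$ on a grid of at least $1/\gamma$ points, $1+\mathrm{fat}(\gamma)=\Theta(1/\gamma)$.*

*(c) Every loss in Assumption 1(i) has $\mathrm{fat}_\ell(\gamma)\le\gamma^{-2/3}\,\mathrm{polylog}(2/\gamma)$. Some convex decreasing loss in this class has $1+\mathrm{fat}_\ell(\gamma)\ge\gamma^{-2/3}/\mathrm{polylog}(2/\gamma)$.*

Suppose $K\delta^2\le1$ and $1+\mathrm{fat}_\kappa(\gamma)=\Theta(\gamma^{-1/q})$ on $[\delta,1]$. The terms in (1) balance at $\gamma=(K\delta^2)^{q/(2q+1)}\in[\delta,1]$. Since one term is nonincreasing and the other increasing,
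$$K+N_\kappa(K,\delta)=\Theta\big(K(K\delta^2)^{-1/(2q+1)}\big).$$
Case (c) corresponds to $q=3/2$, up to logarithms. Theorems 1 and 2 now give the following.

**Corollary 1.** *For fixed $\mu\le c$ and for $\epsilon\le c/K$, the last column of Table 1 holds. More generally, each loss in Proposition 1(b) has*
$$\mathsf B_\ell=\widetilde\Theta\big(Kd+K(K\epsilon)^{-1/(2q+1)}\big).$$

**Corollary 2.** *Let $\delta\le K^{-1/2}$, and let scores lie on a grid whose size is at least $1/\delta$ and polynomial in $1/\delta$. Estimating the pooled AUC to root mean squared error $\delta$ costs $\widetilde\Theta((K/\delta)^{2/3})$ bits.*

Corollary 1 has two consequences for algorithms like CoDA.

- **High accuracy.** If every link carries $\widetilde O(d)$ bits per round, the squared hinge loss requires $\widetilde\Omega((K\epsilon)^{-1/5}/d)$ rounds. This holds for any choice of auxiliary variables, control variates and local solvers.
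- **Large models.** If $d\ge(K\epsilon)^{-1/4}$, every loss in our class costs $\widetilde\Theta(Kd)$ bits. In this range non-decomposability costs at most logarithmic factors.

## 6 Conclusion

For a fixed PL constant and small error, we have determined the bit complexity of distributed AUC maximization for each smooth loss, up to logarithmic factors. The efficiency of the square loss extends to analytic losses and fails for the squared hinge. Our analysis does not settle whether the additive term $d/\mu^2$ can be reduced. It also does not cover networks in which a broadcast to all machines is charged only once.

## Appendix

We use two published results repeatedly.

**Fact 1** (Pinelis, 1994). Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^d$ with $\|X_i\|\le M$. With probability at least $1-\eta$, all partial sums have norm at most $M\sqrt{2n\ln(2/\eta)}$.

**Fact 2** (Alon et al., 1997). For $0<\gamma\le1$, a class of functions from a finite set $U$ to $[-1,1]$ has a $\gamma$-cover $\mathcal C$ in the supremum norm with
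$$\log|\mathcal C|=O\big(\mathrm{fat}(\gamma/4)\log^2(2|U|/\gamma)\big).$$

## A Proof of Theorem 1

### A.1 The upper bound

There are $S=O(\log(2L/\epsilon))$ stages, and $c\sqrt{\mu\epsilon}\le g\le L$ in each. Put $\eta=\epsilon/(4LS)$ and $n_0=\lceil288\,T\ln(2/\eta)\rceil$.

**The first gradient of a stage.** The server draws $Cg^{-2}\log(1/\eta)$ machine indices from each of $p^+$ and $p^-$. It tells every machine its two counts, and the machine draws that many examples of each class.

Apply Fact 1 first to the negatives, conditionally on the positives, and then to the positives. With probability at least $1-\eta/2$, the average of $\nabla f$ over all sampled pairs is within $g/6$ of $\nabla F(w)$.

By Lemma 1, this average is the difference of two quantities of the form estimated by Algorithm 2. Here the distributions and weights are the empirical ones. Since $\kappa_\ell$ is $\frac12$-Hölder in its first argument, rounding that argument to a grid of $O(g^{-2})$ points changes each quantity by at most $g/24$.

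Restricting to a grid does not increase $\mathrm{fat}$, and rescaling $\kappa$ and $\delta$ together leaves (1) unchanged. We call Lemma 2 twice, with accuracy $g/24$ and failure probability $\eta/4$. This gives $\|D-\nabla F(w)\|\le g/3$ with probability at least $1-\eta$, at a cost of $\widetilde O(Kd+N)$ bits.

**The updates.** For each fresh pair, the server picks two machines according to $p^+$ and $p^-$ and sends them $w$ and $w'$. Each machine draws an example and returns $h$ and $\nabla h$ at both points. Logarithmic precision keeps the total rounding error in $D$ below $g/3$. The iterates have polynomially bounded norm, so a pair costs $\widetilde O(d)$ bits.

Every step has length at most $2g/L$. The sampling error added to $D$ during a stage is therefore a sum of at most $Tn_0$ martingale differences, each of norm at most $4g/n_0$. By Fact 1 it stays below $g/3$ with probability at least $1-\eta$.

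Thus $\|D-\nabla F(w)\|\le g$ throughout the run, except with probability $2S\eta=\epsilon/(2L)$.

**Descent.** Work on this event. Suppose a stage starts with $F(w)\le F(0)$ and $F(w)-F^*\le2\Delta$, as the first stage does. If $\|D\|>4g$, then $\langle\nabla F(w),D/\|D\|\rangle\ge3g$. Smoothness and the rounding bound give
$$F(w')\le F(w)-\frac{3g^2}L+\frac{g^2}{2L}+\frac{g^2}L\le F(w)-\frac{g^2}L.$$
So the iterates remain in the initial sublevel set. Since $Tg^2/L>2\Delta$, the stage must end with $\|D\|\le4g$. Then $\|\nabla F(w)\|\le5g$, and the PL condition gives $F(w)-F^*\le25g^2/(2\mu)\le\Delta$.

By induction, the final gap is at most $\epsilon/2$. On the failure event the gap is at most $L$, so the expected gap is at most $\epsilon$. Each stage uses $O(T)$ rounds and $Tn_0=\widetilde O(\mu^{-2})$ fresh pairs. This proves (a). $\square$

### A.2 The lower bound $cN$

Assume that $\mu$ is at most a small constant and that $N\ge C\mu^{-4}$ for a large constant $C$. Put
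$$\delta=\sqrt{\mu\epsilon},\qquad\gamma=\delta\sqrt{N/2},\qquad J=\lfloor K/2\rfloor,\qquad t=\lfloor c_*N/K\rfloor,\tag{2}$$
where $c_*\le1/4$ is a constant chosen in Step 5. If $t=0$, the trivial cost of $K$ bits proves the claim. Otherwise
$$c_*N/6\le Jt\le c_*N/2.$$
By (1), $K\,\mathrm{fat}_\ell(\gamma)\ge N/2$. Hence some points $u_1,\dots,u_{2t}$ are $\gamma$-shattered. In particular, $\gamma\le\sup|\kappa_\ell|$.

**Step 1: smoothing.** Write scores as squared sines, and put $\Phi(a,b)=\ell(\sin^2a-\sin^2b)$ on $\mathbb R^2$. Its gradient is bounded and Lipschitz. Moreover,
$$\partial_a\Phi(a,b)=\kappa_\ell(\sin^2a,\sin^2b)\ \text{ for }a\in[0,\tfrac\pi2],\qquad\partial_b\Phi(\tfrac\pi4,\tfrac\pi4)=\alpha:=-\ell'(0)>0.$$
Let $\Phi_\lambda$ be the convolution of $\Phi$ with the uniform density on $[-\lambda,\lambda]^2$. Translating that density by $y$ changes it by $O(\|y\|/\lambda)$ in $L^1$. Therefore
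$$\|\nabla\Phi_\lambda-\nabla\Phi\|\le C\lambda,\qquad\|\nabla^2\Phi_\lambda\|\le C,\qquad\nabla^2\Phi_\lambda\text{ is }(C/\lambda)\text{-Lipschitz}.\tag{3}$$
Take $\lambda$ to be a small constant multiple of $\gamma$, so that $\lambda\le1$ and the first error in (3) is at most $\gamma/2$.

**Step 2: encoding $\sigma$.** Let $\beta>0$ be a small constant, and put $a_i=\arcsin\sqrt{u_i}$. Define
$$\Gamma_Q(a)=(1-\beta)\,\partial_a\Phi_\lambda(a,\tfrac\pi4)+\beta\,\mathbb E_{v\sim Q}\,\partial_a\Phi_\lambda(a,\arcsin\sqrt v).$$
These functions are the mixtures of a kernel, and they $(\beta\gamma/2)$-shatter $a_1,\dots,a_{2t}$ with some thresholds $r_i$. For $i\le t$, choose numbers $\tau_i,\tau_{t+i}$ with
$$|\tau_i|+|\tau_{t+i}|=1,\qquad\tau_ir_i+\tau_{t+i}r_{t+i}=0.$$
Extend vectors in $[-1,1]^t$ to length $2t$ by repetition. Lemma 4 gives $Q_\sigma$ with $\Gamma_{Q_\sigma}(a_i)=r_i+\frac{\beta\gamma}2\,\mathrm{sgn}(\tau_i)\,\sigma_i$ for all $i\le2t$. The thresholds cancel in pairs:
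$$\tau_i\Gamma_{Q_\sigma}(a_i)+\tau_{t+i}\Gamma_{Q_\sigma}(a_{t+i})=\frac{\beta\gamma}2\,\sigma_i,\qquad i\le t.\tag{4}$$

**Step 3: the instance.** We use constants $M,\theta_0$, a radius $\rho$, and a number $\omega_\sigma\in[-M,M]$, all fixed in Step 4. An example is
$$x=(a,\tau,\omega,\nu)\in\mathbb R\times[-1,1]\times[-M,M]\times[0,2M].$$
Its score is
$$h(w;x)=\sin^2\!\Big(a+\tau\theta+\frac\omega2\theta^2+\frac\nu2(|\theta|-\rho)_+^2\Big),\qquad\theta=\psi\big(w_1/\sqrt{L_0}\big).$$
Here $\psi:\mathbb R\to[-\theta_0,\theta_0]$ is smooth and nondecreasing, has compactly supported derivative, and equals the identity on $[-\theta_0/2,\theta_0/2]$. A large constant $L_0$, independent of $\rho$, ensures Assumption 1(ii). Put $\tilde\mu=2L_0\mu$, and assume $\mu$ is small enough that $\tilde\mu\le1$.

The data are as follows.

- Machine $j\le J$ holds only positives. With probability $1-\beta$, an example is $(\pi/4,0,0,0)$. Otherwise it is $(a_i,s\tau_i,0,0)$, where $i$ is uniform in $\{1,\dots,2t\}$ and $s$ is a sign with conditional mean $z_{j,i}$.
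- Every other machine holds only negatives. With probability $1-\beta$, an example is the *anchor* $(\pi/4,0,\omega_\sigma,2M)$. Otherwise it is $(\arcsin\sqrt v,0,0,0)$ with $v\sim Q_\sigma$.

Finally, independent uniform noise on $[-\lambda,\lambda]$ is added to the first coordinate of every example.

Let $a$ and $b$ be the first coordinates of a positive and a negative example before the noise. Let $\tau$ be the second coordinate of the positive example, and let $I$ indicate that the negative one is the anchor. Then $F(w)=\Psi(\theta)$, where
$$\Psi(\theta)=\mathbb E\,\Phi_\lambda\big(a+\tau\theta,\ b+I\chi(\theta)\big),\qquad\chi(\theta)=\frac{\omega_\sigma}2\theta^2+M(|\theta|-\rho)_+^2.$$
By (4), with $Y$ as in Lemma 3,
$$\Psi'(0)=\frac{\beta^2\gamma}{4Jt}\sum_j\langle z_j,\sigma\rangle=gY,\qquad g:=\frac{\beta^2\gamma}{4\sqrt{Jt}}.\tag{5}$$

**Step 4: the curvature.** The derivative $\Psi'$ is Lipschitz on $[-\theta_0,\theta_0]$. For $|\theta|\ne\rho$ we have $\Psi''=H+\chi''W$, where
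$$H(\theta)=\mathbb E\big[(\tau,I\chi')\,\nabla^2\Phi_\lambda\,(\tau,I\chi')^\top\big],\qquad W(\theta)=\mathbb E[I\,\partial_b\Phi_\lambda].$$
The derivatives of $\Phi_\lambda$ are evaluated at $(a+\tau\theta,b+I\chi(\theta))$.

By (3), $|H|\le C_1$ whenever $|\chi'|\le1$, with $C_1$ depending only on $\ell$. With probability at least $(1-\beta)^2$ we have $a=b=\pi/4$, $\tau=0$ and $I=1$. Hence
$$|W(\theta)-\alpha|\le C(\beta+\lambda+|\chi(\theta)|).$$
Set $M=2(1+C_1)/\alpha$. Choose $\beta$, $\lambda/\gamma$ and $\theta_0$ small enough that $|\chi'|\le1$ and $W\ge\alpha/2$ on $[-\theta_0,\theta_0]$, for every $\omega_\sigma\in[-M,M]$.

The joint law of $(a,\tau^2)$ does not depend on the $z_j$. Since $\chi(0)=\chi'(0)=0$, the numbers $H(0)$ and $W(0)$ depend on neither the $z_j$ nor $\omega_\sigma$. We may thus define, as a function of $\sigma$ alone,
$$\omega_\sigma=\frac{\tilde\mu-H(0)}{W(0)}\in[-M,M].$$
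This choice gives $\Psi''(0)=\tilde\mu$.

For $|\theta|<\rho$, (3) gives $|\Psi''(\theta)-\tilde\mu|\le C|\theta|/\lambda$. Put $R=\sqrt{2/c_0}$. Take $\rho$ to be a small constant multiple of $\tilde\mu\lambda$, so that $\rho<\theta_0/2$ and
$$|\Psi''(\theta)-\tilde\mu|\le\frac{c_0}{8R}\,\tilde\mu\qquad\text{for }|\theta|<\rho.\tag{6}$$
For $\rho<|\theta|\le\theta_0$ we have $\chi''\ge M$, so $\Psi''\ge-C_1+M\alpha/2=1$. Thus $\Psi$ is $(\tilde\mu/2)$-strongly convex on $[-\theta_0,\theta_0]$.

**Step 5: the reduction.** Draw $z_1,\dots,z_J,\sigma$ as in Lemma 3. Since $\mathbb EY^2\le1$, the event $\mathcal E=\{|Y|\le R\}$ has probability at least $1-c_0/2$. Suppose for now that
$$4Rg/\tilde\mu\le\rho.\tag{7}$$
On $\mathcal E$, strong convexity and (5) show that $\Psi(\theta)\le\Psi(0)$ implies $|\theta|\le4Rg/\tilde\mu\le\rho$. So $\theta=w_1/\sqrt{L_0}$ on a neighborhood of the initial sublevel set. On that set,
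$$\|\nabla F(w)\|^2=\frac{\Psi'(\theta)^2}{L_0}\ge\frac{\tilde\mu}{L_0}(F(w)-F^*)=2\mu(F(w)-F^*).$$
Hence Assumption 1 holds on $\mathcal E$. The minimizer $\theta^*$ of $\Psi$ satisfies $\Psi'(\theta^*)=0$ and $|\theta^*|\le4Rg/\tilde\mu$. By (5) and (6),
$$|gY+\tilde\mu\theta^*|\le c_0g/2.$$

Run any $\epsilon$-accurate protocol, with a server that knows $\sigma$ simulating the negative machines. From the output, form $\hat\theta=\psi(\hat w_1/\sqrt{L_0})$ and $\hat Y=-\tilde\mu\hat\theta/g$. On $\mathcal E$,
$$|\hat Y-Y|\le\frac{c_0}2+\frac{\tilde\mu}g|\hat\theta-\theta^*|.$$
Strong convexity gives $F(\hat w)-F^*\ge\frac{\tilde\mu}4(\hat\theta-\theta^*)^2$. By (2) and (5),
$$\mathbb E\Big[\frac{\tilde\mu^2}{g^2}(\hat\theta-\theta^*)^2\,\Big|\,\mathcal E\Big]\le\frac{4\tilde\mu\epsilon}{g^2}=\frac{256L_0Jt}{\beta^4N}\le\frac{128L_0c_*}{\beta^4}.$$
Choose $c_*$ so that the right side is at most $c_0^3/16$. Markov's inequality gives
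$$\Pr(|\hat Y-Y|\ge c_0)\le c_0/2+c_0/4<c_0.$$
By Lemma 3(iii), the protocol uses more than $Jt\ge c_*N/6$ bits.

It remains to check (7). Its left side is $O(\gamma/(\mu\sqrt N))$, and its right side is $\Omega(\mu\gamma)$. So it holds when $N\ge C\mu^{-4}$. $\square$

### A.3 The lower bound $cKd$ and the end of the proof

Let $J=\lfloor K/2\rfloor$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For $z\in[-1,1]^d$, put
$$\varphi_z(w)=\zeta(\|w\|^2)\Big(\frac{\|w\|^2}2-\frac{\langle z,w\rangle}{4\sqrt d}\Big)+1-\zeta(\|w\|^2).$$
Its value, gradient and Hessian are bounded in norm independently of $d$.

Since $\ell'(0)\ne0$, the map $y\mapsto\ell(y)-\ell(0)$ has a local inverse $\iota$ near $0$ with Lipschitz derivative. Give machine $j\le J$ one positive example $z_j$, with score $\frac12+\iota(c_2\varphi_{z_j}(w))$. Give the other machines a negative example with constant score $\frac12$. For a small constant $c_2$, Assumption 1(ii) holds, and
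$$F=\ell(0)+c_2\varphi_{\bar z},\qquad\bar z=\frac1J\sum_jz_j.$$

We have $\varphi_{\bar z}(0)=0$ and $\varphi_{\bar z}\ge1/4$ outside the open unit ball. Inside the ball, $\varphi_{\bar z}$ is a quadratic with minimizer $w^*=\bar z/(4\sqrt d)$. Thus Assumption 1(iii) holds for $\mu\le c_2$.

Replace $\hat w$ by $0$ if it lies outside the ball, which only lowers $F$. Then $\mathbb E\|\hat w-w^*\|^2\le2\epsilon/c_2$. So $4J\sqrt d\,\hat w$ estimates $\sum_jz_j$ with mean squared error at most $32J^2d\epsilon/c_2$. For $\epsilon\le c/K$, this is less than $Jd/(2\pi e)$. Lemma 3(i) with $t=d$ gives $\mathsf B_\ell>Jd\ge Kd/3$.

Together with A.2, this proves the second claim of (b).

For the first claim, fix a constant $\mu_0\le1$ to which A.2 applies. Every $\mu_0$-PL instance is $\mu$-PL for $\mu\le\mu_0$. If $N_\ell(K,\sqrt{\mu_0\epsilon})\ge C\mu_0^{-4}$, then A.2 gives
$$\mathsf B_\ell\ge cN_\ell(K,\sqrt{\mu_0\epsilon})\ge cN_\ell(K,\sqrt\epsilon).$$
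Otherwise $N_\ell(K,\sqrt\epsilon)$ is bounded by a constant and is absorbed by $Kd$. $\square$

## B Proof of Theorem 2

For the upper bound, apply Lemma 2 with accuracy $\delta/2$ and $\eta=\delta^2/8$, and clip the output to $[-1,1]$.

For the lower bound, let $N=N_\kappa(K,\delta)$. Define $\gamma,J,t$ as in (2), with the given $\delta$ and an absolute constant $c_*<(2\pi e)^{-2}$. Every protocol costs at least $K$ bits, so we may assume $t\ge1$. As before, some points $u_1,\dots,u_{2t}$ are $\gamma$-shattered, with thresholds $r_i$.

Let $p^+$ be uniform on the first $J$ machines and $p^-$ uniform on the others. Machine $j\le J$ puts mass $(1+z_{j,i})/(2t)$ on $u_i$ and mass $(1-z_{j,i})/(2t)$ on $u_{t+i}$, for $i\le t$. The other machines hold the distribution $Q_{(\sigma,-\sigma)}$ from Lemma 4. Then
$$\mathbb E\,\kappa(u,v)=\frac1{2t}\sum_{i=1}^{2t}r_i+\frac\gamma{Jt}\sum_j\langle z_j,\sigma+a\rangle,\qquad a_i=\frac{r_i-r_{t+i}}{2\gamma}.$$
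By Lemma 3(ii), a protocol with at most $Jt$ bits has mean squared error at least
$$\frac{\gamma^2}{(2\pi e)^2Jt}\ge\frac{\delta^2}{(2\pi e)^2c_*}>\delta^2.$$
So more than $Jt\ge c_*N/6$ bits are needed. $\square$

## C Proof of Lemma 1

Smoothness gives $0\le h(w-\nabla h(w))\le h(w)-\|\nabla h(w)\|^2/2$. The same argument applies to $1-h$. Hence
$$\|\nabla h\|^2\le2\min\{h,1-h\}\le4h(1-h).$$
The formula for $\nabla F$ follows from the chain rule and the identity $\kappa_\ell(1-v,1-u)=2\sqrt{v(1-v)}\,\ell'(u-v)$. $\square$

## D Proof of Lemma 2

Let $G=\sum_kp_k^-G_{Q_k}$, which is again of the form $G_Q$. Since $\|\bar G-G\|_\infty\le\gamma$, the element $\hat G$ in step 2 exists.

We have $|y_i|\le3\gamma$ and $\mathbb E[y_i\mid u_i,\xi_i]=G(u_i)-\hat G(u_i)$. The output is therefore unbiased. Its error is an average of $n$ independent centered vectors of norm at most $6\gamma$. For $n=\lceil288\gamma^2\delta^{-2}\ln(2/\eta)\rceil$, Fact 1 bounds the error by $\delta/2$ with probability at least $1-\eta$. Sending every real number to precision $\delta/(CK\sqrt d)$ adds at most $\delta/2$. The cost is
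$$O\big(K\log|\mathcal C|+(Kd+n)\log(Kd|U|n/\delta)\big).$$

Choose $\gamma_0\ge\delta$ with $K\,\mathrm{fat}_\kappa(\gamma_0)+\gamma_0^2/\delta^2\le N_\kappa(K,\delta)+2$. This is possible because raising a scale to $\delta$ adds at most $1$ to the expression in (1). Set $\gamma=\min\{4\gamma_0,1\}$. If $\gamma=1$, the zero function is a cover. Otherwise Fact 2 gives $\log|\mathcal C|=O(\mathrm{fat}_\kappa(\gamma_0)\log^2(2|U|/\delta))$. The stated cost follows in both cases. $\square$

## E Proof of Lemma 3

For (i) and (ii), we may fix all random bits and assume that the protocol is deterministic. Let $\Pi_j$ be the transcript of link $j$, and let $H_j$ be its entropy in bits. The transcripts are prefix-free, so $\sum_jH_j\le Jt$.

Let $A_j(\Pi_j)$ be the set of inputs on which machine $j$ would give the replies recorded in $\Pi_j$. Replacing each $z_j$ by any element of $A_j(\Pi_j)$ leaves the whole run unchanged. Hence, given $\sigma$ and all transcripts, the $z_j$ are independent and uniform on these sets.

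Let $\Sigma_j$ be the covariance of the uniform law on $A_j(\Pi_j)$. It is a function of $\Pi_j$, and it equals $\mathrm{Cov}(z_j\mid\Pi_j)$. Put $\Sigma_j'=\mathrm{Cov}(\sigma\mid\Pi_j)$.

A mean squared error is at least the expected conditional variance. The error in (i) is thus at least $\sum_j\mathbb E\operatorname{tr}\Sigma_j$. The error in (ii) is at least
$$\sum_j\mathbb E\big[(\sigma+a)^\top\Sigma_j(\sigma+a)\big]\ge\sum_j\mathbb E\operatorname{tr}(\Sigma_j\Sigma_j'),$$
where we conditioned the $j$-th term on $\Pi_j$ alone. By the AM–GM inequality,
$$\operatorname{tr}\Sigma_j\ge t(\det\Sigma_j)^{1/t},\qquad\operatorname{tr}(\Sigma_j\Sigma_j')\ge t(\det\Sigma_j\det\Sigma_j')^{1/t}.$$

Gaussians maximize entropy for a given covariance. So a vector in $\mathbb R^t$ with covariance $\Sigma$ and differential entropy $E$ bits satisfies $(\det\Sigma)^{1/t}\ge2^{2E/t}/(2\pi e)$. Each of $z_j$ and $\sigma$ has entropy $t$, and conditioning on $\Pi_j$ lowers it by at most $H_j$ on average. Jensen's inequality gives
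$$\mathbb E\operatorname{tr}\Sigma_j\ge\frac{t\,2^{2-2H_j/t}}{2\pi e},\qquad\mathbb E\operatorname{tr}(\Sigma_j\Sigma_j')\ge\frac{t\,2^{4-4H_j/t}}{(2\pi e)^2}.$$
Sum over $j$ and apply Jensen's inequality again, using $\sum_jH_j\le Jt$. This proves (i) and (ii).

For (iii), put $c_1=(2\pi e)^{-2}$, $A^2=36/c_1$ and $c_0=c_1/(12A^2)$. Given $\sigma$, the variable $\sqrt{Jt}\,Y$ is a sum of $Jt$ independent symmetric terms bounded by $1$. Hence $\mathbb EY^4\le3$.

Let $\tilde Y$ be $\hat Y$ clipped to $[-A,A]$. By (ii),
$$c_1\le\mathbb E(\tilde Y-Y)^2\le c_0^2+4A^2\Pr(|\hat Y-Y|\ge c_0)+4\,\mathbb E\big[Y^2\,\mathbb I[|Y|>A]\big].$$
The first term on the right is at most $c_1/3$, and the last is at most $12/A^2=c_1/3$. So the probability is at least $c_0$. $\square$

## F Proof of Lemma 4

For $s\in\{\pm1\}^t$, let $y^s=(G_Q(u_i)-r_i)_{i\le t}$, where $Q$ realizes the pattern $s$. For every $a\in\mathbb R^t$, choosing $s$ to match the signs of $a$ gives $\max_s\langle a,y^s\rangle\ge\gamma\|a\|_1$. By separation, the convex hull of the $y^s$ contains $[-\gamma,\gamma]^t$.

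Since $Q\mapsto G_Q$ is affine, each vertex $\gamma s$ is attained exactly by some distribution $Q^s$. Now set
$$Q_\sigma=\sum_{s\in\{\pm1\}^t}\ \prod_{i=1}^t\frac{1+s_i\sigma_i}2\;Q^s.\qquad\square$$

## G Proof of Proposition 1

**(a)** By Bernstein's approximation theorem for analytic functions, $\ell'$ is within $\gamma/2$ of a polynomial of degree $n=O(\log(2/\gamma))$ on $[-1,1]$. Replace $\ell'$ by this polynomial in $\kappa_\ell$. Any $\gamma$-shattered set remains $(\gamma/2)$-shattered. The new mixtures lie in a linear space of dimension $n+1$. By Lemma 4, their restrictions to the shattered set contain a cube, so the set has at most $n+1$ points.

**(b)** Consider $k(u,v)=(v+m-u)_+^{q-1}$, with the convention $y_+^0=\mathbb I[y>0]$. For the hinge powers, $\kappa_\ell=-2q\sqrt{u(1-u)}\,k$. The AUC kernel is $1-k$ with $q=1$ and $m=0$.

*Upper bound.* Suppose $u_1<\dots<u_t$ are $\gamma$-shattered. Subtract the distributions that realize the two alternating patterns. This gives a signed measure $\nu$ with $|\nu|([0,1])\le2$. The values $\int k(u_i,v)\,d\nu(v)$ alternate in sign and have magnitude at least $2\gamma/q$.

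Form $n=\lfloor t/(q+1)\rfloor$ groups of $q+1$ consecutive points, assuming $n\ge1$. The groups span disjoint intervals. One such interval $I$ has length at most $3/n$ and satisfies $|\nu|(I-m)\le6/n$.

If $v+m\notin I$, then $k(\cdot,v)$ is a polynomial of degree at most $q-1$ on $I$. So on $I$ the integral is within $(6/n)(3/n)^{q-1}$ of such a polynomial. That polynomial cannot strictly alternate in sign at $q+1$ points. Hence $2\gamma/q\le(6/n)(3/n)^{q-1}$, which gives $t=O(\gamma^{-1/q})$.

*Lower bound.* For a spacing $\Delta$, put
$$v_i=v_1+(i-1)(q+1)\Delta,\qquad u_i=v_i+m+(q-1)\Delta,\qquad\nu_i=\sum_{j=0}^q(-1)^{q-j}\binom qj\,\delta_{v_i+j\Delta},$$
where $\delta_v$ is the point mass at $v$. The $q$-th difference annihilates polynomials of degree $q-1$. So $\int k(u_{i'},v)\,d\nu_i(v)$ equals $\Delta^{q-1}$ if $i'=i$ and $0$ otherwise. The probability measures
$$\frac1{2^qt}\sum_{i=1}^t(|\nu_i|+s_i\nu_i),\qquad s\in\{\pm1\}^t,$$
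therefore shatter the $u_i$ for the kernel $k$ at scale $\Delta^{q-1}/(2^qt)$.

For the hinge powers, take $\Delta=c/t$ and place all atoms in $[\frac{1-m}4,\frac{3(1-m)}4]$. Then $\sqrt{u_i(1-u_i)}$ is bounded below, so the scale for $\kappa_\ell$ is $\Omega(t^{-q})$. For AUC, use $2t$ consecutive grid points, which gives scale $1/(2t)$.

**(c)** *Upper bound.* Suppose $t$ points are $\gamma$-shattered, with $t$ larger than an absolute constant. Mix each of the $2^t$ realizing distributions equally with the uniform law on $[0,1]$. The resulting functions are pairwise at least $\gamma$ apart on the shattered set. The resulting distributions have $2$-Lipschitz quantile functions.

Let $n=\lfloor t/(3\log_2t)\rfloor$. Split one of these distributions into $n$ quantile blocks of mass $1/n$, each of length at most $2/n$. Sample one point from each block, independently. Since $\kappa_\ell$ is Lipschitz in $v$, Hoeffding's inequality and a union bound give an empirical measure with error at most $Cn^{-3/2}\sqrt{\log t}$ at all $t$ points. Rounding its atoms to multiples of $n^{-2}$ preserves this bound.

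There are at most $(n^2+1)^n<2^t$ rounded measures, so two of the distributions share one. Hence $\gamma\le Ct^{-3/2}\log^2t$, as required.

*Lower bound.* The Rudin–Shapiro construction (Rudin, 1959) gives signs $s_n$ with
$$\Big|\sum_{2^j\le n<2^{j+1}}s_ne^{iny}\Big|\le2^{(j+1)/2}\qquad\text{for all real }y\text{ and all }j\ge1.$$
Define $\ell$, up to an additive constant, by $\ell'(0)=-3$ and
$$\ell''(y)=1+\frac13\sum_{j\ge1}j^{-2}2^{-j/2}\sum_{2^j\le n<2^{j+1}}s_n\cos(4\pi ny).$$
The series over $j$ converges uniformly, and $0<\ell''<2$. So $\ell$ is convex and decreasing on $[-1,1]$ and satisfies Assumption 1(i). Also
$$\ell'(y)=-3+y+\sum_nb_n\sin(4\pi ny),\qquad|b_n|\ge cj^{-2}2^{-3j/2}\ \text{ for }2^j\le n<2^{j+1}.$$

Fix a large $j$, put $t=2^j$, and consider the functions
$$1+\frac1{C\sqrt{tj}}\sum_{t\le n<2t}\sigma_n\cos(4\pi nv),\qquad\sigma\in\{\pm1\}^t.$$
For random signs, the supremum norm of the sum is $O(\sqrt{t\log t})$ with probability at least $1/2$ (Salem & Zygmund, 1954). So for large $C$, at least half of these functions are probability densities on $[0,1]$. A greedy selection gives $2^{ct}$ such densities whose sign vectors have pairwise Hamming distance at least $t/4$.

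We have
$$\int_0^1\ell'(u-v)\cos(4\pi nv)\,dv=\tfrac12b_n\sin(4\pi nu).$$
These sines are orthogonal on $[\frac14,\frac34]$, where the weight $2\sqrt{u(1-u)}$ is at least $\sqrt3/2$. The selected functions $G_Q$ are therefore pairwise at least $\gamma_j=cj^{-5/2}t^{-3/2}$ apart in the supremum norm on that interval. They are uniformly Lipschitz there, so they remain $\gamma_j/2$ apart on a grid of $O(1/\gamma_j)$ points.

Any $(\gamma_j/5)$-cover on this grid has at least $2^{ct}$ elements. Fact 2 then gives $\mathrm{fat}_\ell(\gamma_j/20)\ge ct/j^2$. The ratios $\gamma_j/\gamma_{j+1}$ are bounded and $\mathrm{fat}_\ell$ is nonincreasing, so the claimed bound holds at all scales. $\square$
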